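Claude

*Autonomous unpublished manuscript*

Research Article

# Doubly Exponential Sensitivity of Shrinking Projection Methods to the Starting Point

We study how the $n$th iterate of the shrinking projection method depends on the starting point. For a nonexpansive mapping of a Hilbert space with a fixed point, the dependence is Hölder continuous on bounded sets with exponent $2^{-n-2}$. For the unrelaxed method in dimension at least six and $n\ge7$, no exponent larger than $2^{7-n}$ holds uniformly over these mappings. In the worst case, exponentially many digits of the starting point are then needed to determine the $n$th iterate even to a small fixed accuracy. For Haugazeau's method, $O(n\log n)$ digits suffice. For a smooth class $\mathcal T$ mapping, the fourth iterate can be discontinuous.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $P_C$ is the metric projection onto a nonempty closed convex set $C$. For $x,y\in H$, put

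$$H(x,y)=\{z\in H:\langle z-y,x-y\rangle\le0\}.\tag{1.1}$$

A mapping $T:H\to H$ belongs to the class $\mathcal T$ if $\operatorname{Fix}(T)\subset H(x,Tx)$ for every $x$. It is firmly nonexpansive if $W=T-I$ satisfies

$$\langle x-y,Wy-Wx\rangle\ge\|Wx-Wy\|^2,\qquad x,y\in H.\tag{1.2}$$

**Remark 1.1.** Condition (1.2) says that $S=2T-I$ is nonexpansive. It implies that $T\in\mathcal T$ and that $T$ and $W$ are nonexpansive.

Bauschke and Combettes [1] studied Haugazeau's method for the class $\mathcal T$. For a single mapping it reads

$$x_1=x_0,\qquad x_{n+1}=P_{H(x_0,x_n)\cap H(x_n,Tx_n)}x_0.\tag{1.3}$$

The shrinking projection method of Takahashi et al. [2] keeps all earlier half-spaces. Dong, He, and Su [3] treated it in the following form, where $C_1=H$, $x_1=x_0$, and $0\le\alpha_n<1$:

$$y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\qquad C_{n+1}=C_n\cap H(x_n,y_n),\qquad x_{n+1}=P_{C_{n+1}}x_0.\tag{1.4}$$

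They proved that $x_n\to P_{\operatorname{Fix}(T)}x_0$ if $T\in\mathcal T$ has a fixed point, $I-T$ is demiclosed at $0$, and $\sup\alpha_n<1$. The choice $T=(I+S)/2$ gives their result for a nonexpansive $S$ [3, Corollary 3.3]. Chancelier [4] has a related theorem, and Bauschke et al. [5] weakened the demiclosedness assumption.

The limit is a nonexpansive function of $x_0$, and so is every Mann iterate of a nonexpansive mapping. We ask how far the results of [3] can be strengthened by an estimate of this kind for (1.4), and hence how uniform their convergence is in $x_0$.

We know of no earlier estimate for (1.4). The closest work is of two kinds. Attia and Koren [6] showed that Nesterov's method can multiply an initial perturbation by $e^{\Theta(n)}$, and Vansover-Hager et al. [7] obtained exponential growth for mirror descent. For a single projection, square-root dependence on the set is classical [8], and Robinson [9] showed that Lipschitz dependence can fail for a polyhedron when the multipliers are not unique. Conditions for Lipschitz dependence are given in [10, 11].

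Nonunique multipliers also drive our example. In (1.4), however, the half-spaces cannot be chosen freely, since one mapping must generate them along two orbits. We show that a square root can nevertheless be lost at every step after the first few (Theorem 2.3). We then prove an upper bound of the same order (Theorem 2.6) and show that (1.3) does not suffer this loss (Theorem 2.7).

We write $F=\operatorname{Fix}(T)$, $w_n=Wx_n$, and $r_n=\|x_n-x_0\|$. Primes refer to a second run from $x_0'$, with the same mapping and parameters. Three known facts will be used.

**Lemma 1.2** (Kirszbraun–Valentine [12]). *Suppose that a family of pairs $(u_s,w_s)\in H\times H$ satisfies $\langle u_s-u_{s'},w_{s'}-w_s\rangle\ge\|w_s-w_{s'}\|^2$ for all $s,s'$. Then some firmly nonexpansive $T:H\to H$ satisfies $Tu_s=u_s+w_s$ for all $s$.*

This is the extension theorem applied to the nonexpansive assignment $u_s\mapsto u_s+2w_s$.

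**Lemma 1.3** (Karush–Kuhn–Tucker conditions). *Let $\psi_i(z)=\langle z,v_i\rangle-b_i$ for $1\le i\le k$, and let $x\in C=\{z:\psi_i(z)\ge0\text{ for all }i\}$. Then $x=P_Cx_0$ if and only if $x-x_0=\sum\mu_iv_i$ for some $\mu_i\ge0$ with $\mu_i\psi_i(x)=0$.*

**Lemma 1.4** (see [1, 3]). *If $T\in\mathcal T$ and $F\ne\emptyset$, then (1.3) and (1.4) are well defined, and $F\cup\{x_{k+1}\}\subset H(x_0,x_k)$. Consequently, for $p\in F$,*

$$\|x_{k+1}-x_k\|^2\le r_{k+1}^2-r_k^2,\qquad r_k^2+\|x_k-p\|^2\le\|x_0-p\|^2.\tag{1.5}$$

## 2. Main Results

We begin with a way of realizing two prescribed sequences of projections as orbits of one mapping, using one additional dimension.

**Definition 2.1.** A *cutting sequence* in a Euclidean space $E$ consists of points $z_1,\dots,z_{J+1}$, vectors $G_1,\dots,G_J$, and numbers $d_1,\dots,d_J>0$ with the following property. Put $\ell_i(z)=\langle G_i,z-z_i\rangle-d_i$. Then there are $\mu_{ij}\ge0$ such that, for $1\le i\le j\le J$,

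$$\ell_i(z_{j+1})\ge0,\qquad \mu_{ij}\ell_i(z_{j+1})=0,\qquad z_{j+1}-z_1=\sum_{l\le j}\mu_{lj}G_l.\tag{2.1}$$

**Lemma 2.2.** *Let $E\times\mathbb R$ be a subspace of $H$. Consider two cutting sequences in $E$, marked by $\sigma=0,1$, and label their cuts by $s=(j,\sigma)$, $1\le j\le J$. Let $p\in E$, let $\kappa,Q,\omega_s>0$, and put $\rho_s=\sqrt{\omega_sd_s}$. Assume the following.*

*(a) For every $s$, we have $4\kappa\omega_s\|G_s\|^2\le d_s$ and $\ell_s(p)\ge0$.*

*(b) Every two distinct labels $s,s'$ satisfy at least one of*

$$\langle z_s-z_{s'},\omega_{s'}G_{s'}-\omega_sG_s\rangle\ge2(\rho_s-\rho_{s'})^2+3\kappa\|\omega_sG_s-\omega_{s'}G_{s'}\|^2,\tag{2.2}$$

$$\omega_s\ell_s(z_{s'})+\omega_{s'}\ell_{s'}(z_s)+\rho_s\rho_{s'}\ge0.\tag{2.3}$$

*(c) In both sequences, $Q\ge\|z_1-p\|$ and $Q\ge\sum_{i\le j}\mu_{ij}\sqrt{d_i/(\kappa\omega_i)}$ for all $j$.*

*Then there is a firmly nonexpansive $T:H\to H$ fixing $(p,0)$ such that (1.4), with $\alpha_n=0$ and $x_0=(z_1^\sigma,-Q)$, gives $x_{j+1}=(z_j^\sigma,0)$ for $1\le j\le J+1$. Moreover,*

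$$\operatorname{dist}((z,0),F)\ge-\sqrt{\kappa\omega_s/d_s}\;\ell_s(z)\qquad\text{for all }s\text{ and all }z\in E.\tag{2.4}$$

**Proof.** At $u_s=(z_s,0)$, prescribe the displacement

$$w_s=(\kappa\omega_sG_s,\nu_s),\qquad \nu_s=\big(\kappa\rho_s^2-\kappa^2\omega_s^2\|G_s\|^2\big)^{1/2}.$$

Prescribe the displacement $(0,Q)$ at both starting points, and $0$ at $(p,0)$. We have $\|w_s\|=\sqrt\kappa\rho_s$, and by (a) the angle between $w_s$ and $(0,1)$ is at most $\pi/6$.

For a prescribed pair $(u,w)$, put $\Psi(x)=\langle x-u-w,w\rangle$, so that $H(u,u+w)=\{\Psi\ge0\}$. Then

$$\Psi_s(z,q)=\kappa\omega_s\ell_s(z)+q\nu_s,$$

and $\Psi(z,q)=qQ$ for either starting point. For two prescribed pairs, the condition of Lemma 1.2 is equivalent to

$$\Psi(u')+\Psi'(u)+2\langle w,w'\rangle\ge0.\tag{2.5}$$

Since $2\langle w_s,w_{s'}\rangle\ge\kappa\rho_s\rho_{s'}$, condition (2.3) implies (2.5). On the convex cone $0\le B\le A/2$, $A>0$, the gradient of $\sqrt{A^2-B^2}$ has squared norm at most $5/3$. Hence

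$$\|w_s-w_{s'}\|^2\le2\kappa(\rho_s-\rho_{s'})^2+3\kappa^2\|\omega_sG_s-\omega_{s'}G_{s'}\|^2,$$

so (2.2) also implies the condition of Lemma 1.2.

For a starting point and $u_s$, the left side of (2.5) is

$$\kappa\omega_s\ell_s(z_1^\sigma)+Q\nu_s\ge Q(\nu_s-\kappa\omega_s\|G_s\|)\ge0.$$

The two starting points have the same displacement. For pairs involving $(p,0)$, condition (2.5) is $\Psi(p,0)\ge0$, which holds. Lemma 1.2 now provides $T$.

The first cut is $\{q\ge0\}$, so $x_2=(z_1,0)$. The point $(z_{j+1},0)$ lies on the boundary of this cut, and

$$(z_{j+1},0)-x_0=\sum_{i\le j}\frac{\mu_{ij}}{\kappa\omega_i}w_{(i,\sigma)}+\Big(Q-\sum_{i\le j}\frac{\mu_{ij}\nu_i}{\kappa\omega_i}\Big)(0,1).$$

The last coefficient is nonnegative by (c). Induction, (2.1), and Lemma 1.3 identify the iterates. Finally, (2.4) follows from $F\subset\{\Psi_s\ge0\}$. $\square$

**Theorem 2.3.** *Let $\dim H\ge6$, and consider (1.4) with $\alpha_n=0$. There is an absolute constant $c\in(0,1)$ with the following property. In each case below, one can find a firmly nonexpansive $T:H\to H$ and points $x_0,x_0'$, both within distance $1$ of the same fixed point of $T$, that satisfy the stated relations.*

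*(i) Given $n\ge7$ and $0<\varepsilon\le c$,*

$$0<\|x_0-x_0'\|\le\varepsilon^{2^{n-7}},\qquad\|x_n-x_n'\|\ge\frac{c\varepsilon}{n}.$$

*(ii) Given integers $n,k$ with $1\le k\le n-12$,*

$$\|x_0-x_0'\|\le2^{-2^{n-k-12}},\qquad x_n=P_Fx_0,\qquad\operatorname{dist}(x_n',F)\ge\frac{ck}{n}.$$

**Proof.** We construct two cutting sequences in $E=\mathbb R^5$. After a short start, they follow a periodic pattern while their separation is replaced by its square root at each step. Then one moves in a straight line and the other zigzags and falls behind.

The parameters are integers $k\ge1$ and $m\ge11$ with $m\equiv5\pmod6$, and a number $0<\eta\le\eta_*$. Put

$$J=m+k-1,\qquad N=K(m+k),\qquad \eta_j=\eta^{2^{m-j}}\quad(6\le j\le m),$$

and $\eta_j=\eta_6$ for $j<6$. All constants in $O(\cdot)$ are absolute. Each inequality below holds once the absolute constant $\eta_*\le1/2$ is small enough and the absolute constant $K$ is large enough. We omit the superscript $\sigma$ where possible.

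*Step 1: the periodic pattern.* Let $e_0,e_1,f_0,f_1,f_2$ be an orthonormal basis of $E$. For $i\in\mathbb Z$, put

$$g_i=e_{i\bmod2}+f_{i\bmod3},\qquad \bar g=\tfrac16(g_1+\dots+g_6).$$

These vectors span a hyperplane $V$. Let $e$ be a unit normal to $V$. We have $\langle g_i,\bar g\rangle=\|\bar g\|^2=5/6$ and

$$g_j+g_{j-5}=g_{j-2}+g_{j-3},\qquad \bar g=\tfrac16g_j+\tfrac13g_{j-1}+\tfrac13g_{j-2}+\tfrac16g_{j-3}.\tag{2.6}$$

Any four consecutive $g_i$ form a basis of $V$. By (2.6), so do $g_{j-1},g_{j-2},g_{j-3},g_{j-5}$.

For $r\in\mathbb Z$, let $\phi(r)=\lceil r/2\rceil-\lfloor r/3\rfloor-1$. Then $\phi(0)=-1$, $\phi(r)=0$ for $r=1,2,3,4,6$, and $\phi(r)\ge1$ for all other positive $r$. Also,

$$\phi(r+6)=\phi(r)+1,\qquad\phi(r)+1\ge\frac r6,\qquad\phi(r)+\phi(-r)+2=\tfrac12\|g_{i+r}-g_i\|^2.\tag{2.7}$$

Put $\beta_i=5N/6-\phi(5-i)$. For fixed $j$, the function $i\mapsto\beta_i+\phi(j-i)$ is the sum of a $2$-periodic and a $3$-periodic function. Hence there is a unique $\zeta_j\in V$ with

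$$\langle g_i,\zeta_j\rangle=\beta_i+\phi(j-i),\qquad i\in\mathbb Z.\tag{2.8}$$

It follows that

$$\zeta_5=N\bar g,\qquad\zeta_{j+6}=\zeta_j+\tfrac65\bar g,\qquad\langle\bar g,\zeta_j\rangle=\frac{5N+j-5}{6}.\tag{2.9}$$

In particular, $\zeta_m$ is a multiple of $\bar g$.

We shall write $z_j=\xi_j+t_je$ with $\xi_j\in V$, and put $h_j=\langle\bar g,z_j\rangle$. For $j\le m$, set

$$t_j^\sigma=(4+\sigma)\eta_j.$$

For $j<m$, the cuts will be $\ell_j(z)=\langle G_j,z\rangle-b_j$ with $G_j=g_j+\tau_je$, so that $d_j=-\ell_j(z_j)$.

*Step 2: the first five cuts.* For $j\le5$, take $\tau_j=0$ and $b_j=\beta_j$. With $B=5N/6$, put

$$\xi_1=0,\quad\xi_2=\tfrac B2g_1,\quad\xi_3=\tfrac B2(g_1+g_2),\quad\xi_4=\tfrac B3(g_1+g_3)+\tfrac B2g_2,\quad\xi_5=\zeta_5,\quad\xi_6=\zeta_6.$$

Then $(d_1,\dots,d_5)=(B,B,B/2,B/6,1)$. For $j\le4$, all of the first $j$ cuts are active at $z_{j+1}$, and (2.1) follows from these formulas and (2.6). For $j=5$, it follows from (2.8), because $\zeta_6=N\bar g+O(1)$ has positive coordinates in the basis $g_2,\dots,g_5$.

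*Step 3: the square-root steps.* For $j=6,\dots,m-1$, set

$$\tau_j^\sigma=\frac{18\eta_{j+1}-\sigma\eta_j}{N}.$$

Determine $\xi_{j+1}$ by requiring $\ell_i(z_{j+1})=0$ for $i=j-1,j-2,j-3,j-5$. Then choose $b_j$ so that $\ell_j(z_{j+1})=0$. We claim that

$$\xi_{j+1}=\zeta_{j+1}+O(\eta_{j+1}^3/N),\qquad|b_j-\beta_j|\le100\,\eta_{j+1}^2/N.\tag{2.10}$$

Assume the second estimate for all smaller indices; for indices at most $5$ its left side is zero. For the four indices $i$ above, (2.8) gives

$$|\langle g_i,\xi_{j+1}-\zeta_{j+1}\rangle|=|b_i-\beta_i-\tau_it_{j+1}|\le\frac{100\eta_j^2+90\eta_j\eta_{j+1}}N.$$

Since $\eta_j=\eta_{j+1}^2$ and only six bases occur, the first estimate follows. It gives $|b_j-\beta_j|\le(90+O(\eta))\eta_{j+1}^2/N$, which proves the second. From (2.8) and (2.10), we also obtain

$$d_j=1+O(\eta_j/N).\tag{2.11}$$

We now check (2.1). Five cuts are active at $z_{j+1}$ by construction. For every other $i\le j$, we have $\ell_i(z_{j+1})=\phi(j+1-i)+O(1/N)>0$.

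Since $\xi_{j+1}=N\bar g+O(m)$, we can write

$$\xi_{j+1}=N\sum_{r=0}^3\pi_rg_{j-r},\qquad(\pi_0,\pi_1,\pi_2,\pi_3)=(\tfrac16,\tfrac13,\tfrac13,\tfrac16)+O(1/K).$$

For $0\le\lambda\le1/7$, give the active cuts $j,j-1,j-2,j-3,j-5$ the nonnegative multipliers

$$N(\pi_0+\lambda),\quad N\pi_1,\quad N(\pi_2-\lambda),\quad N(\pi_3-\lambda),\quad N\lambda.$$

By (2.6), $\sum_i\mu_{ij}g_i=\xi_{j+1}$ for every such $\lambda$. In the direction $e$,

$$t_1+\sum_i\mu_{ij}\tau_i=\big(3+18\lambda+O(1/K)+O(\eta)\big)\eta_{j+1}.$$

This is less than $4\eta_{j+1}$ at $\lambda=0$ and greater than $5\eta_{j+1}$ at $\lambda=1/7$. Some $\lambda$ therefore makes it equal to $t_{j+1}$, and (2.1) holds.

*Step 4: the last $k$ cuts.* Put $\theta=\eta/\sqrt N$ and $\tau_j^\sigma=(-1)^{j-m+1}\sigma\theta$ for $j\ge m$. For $m\le j\le J$, take

$$G_j=\bar g+\tau_je,\qquad d_j=1,\qquad z_{j+1}=z_1+M_jG_j,$$

where $M_j$ is determined by $\ell_j(z_{j+1})=0$. Thus

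$$h_{j+1}=\tfrac56M_j,\qquad t_{j+1}=t_1+M_j\tau_j,\qquad(\tfrac56+\tau_j^2)M_j=h_j+1+\tau_j(t_j-t_1).\tag{2.12}$$

We claim that $N\le M_j\le2N$ and

$$h^0_{j+1}-h^0_j=1,\qquad1-4\eta^2\le h^1_{j+1}-h^1_j\le1-\eta^2.\tag{2.13}$$

This is immediate for $\sigma=0$. For $\sigma=1$, suppose that

$$5N/6\le h_j\le h_m+j-m,\qquad-2\eta^2\le\tau_j(t_j-t_1)\le0,$$

as is the case for $j=m$. Then (2.12) gives $N\le M_j\le2N$, and hence (2.13). Since $\tau_{j+1}(t_{j+1}-t_1)=-\theta^2M_j$, the same suppositions hold for $j+1$. This proves the claim.

For $m\le j\le m+k$, it follows that

$$t_j\ge5\eta\ \text{ if }\tau_j=-\theta,\qquad0\le t_j\le4\eta\ \text{ if }\tau_j=0,\qquad t_j\le-\eta\ \text{ if }\tau_j=\theta.\tag{2.14}$$

Let $i<m\le j$. We have $\xi_j=\zeta_m+\frac65(h_j-h_m)\bar g+O(1/N)$ and $\tau_it_j=O(N^{-1/2})$. Hence

$$\ell_i(z_j)=\phi(m-i)+h_j-h_m+O(N^{-1/2}),\tag{2.15}$$

even when the cut and the point belong to different sequences. This is positive if $j>m$. Within one sequence, for $i\ge m$ and $j\ge i+2$,

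$$\ell_i(z_j)=h_j-h_{i+1}+\tau_i(t_j-t_{i+1})\ge1-8\eta^2>0.$$

So (2.1) holds for $m\le j\le J$, with the single nonzero multiplier $\mu_{jj}=M_j$.

Let $p=z^0_{m+k}$. It satisfies all cuts of sequence $0$ and, by (2.15), all cuts of index less than $m$. For $m\le i\le J$, relations (2.10), (2.13), and (2.14) give

$$\ell_i^1(p)=h^0_{m+k}-h_i^1-1+\tau_i^1(t^0_{m+k}-t_i^1)\ge-O(\eta^3/N)+\theta\eta>0.$$

Thus $p$ satisfies every cut of both sequences.

*Step 5: the hypotheses of Lemma 2.2.* In both sequences, use the weights

$$\omega_j=\Lambda^{5-j}N\quad(j\le4),\qquad\omega_j=2-\frac jN\quad(5\le j<m),\qquad\omega_j=\frac1{25}\quad(j\ge m),$$

where $\Lambda\ge1$ is an absolute constant chosen in Case 1 below. The ratios $\omega_j/d_j$ lie between positive absolute constants, and $\|G_j\|=O(1)$. So (a) holds with an absolute $\kappa\le1/48$. All points and all sums $\sum_i\mu_{ij}$ are $O(N)$, so (c) holds with $1\le Q=O(N)$.

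For (b), consider two cuts with indices $i\le j$, each taken from either sequence. If $i=j\le5$, both sides of (2.2) vanish. Five cases remain.

*Case 1: $i\le4$ and $i<j$.* The function $\ell_i$ is common to the two sequences, so $\ell_i(z_j)\ge0$. Also, $|\ell_j(z_i)|\le CN$ with an absolute $C$. Thus (2.3) holds if $\omega_id_id_j/\omega_j\ge C^2N^2$. This quotient is at least $\Lambda N^2/64$, so a large $\Lambda$ suffices.

*Case 2: $5\le i<j<m$.* Put $r=j-i$. By (2.7) and (2.8),

$$\langle\zeta_i-\zeta_j,\omega_jg_j-\omega_ig_i\rangle=\omega_j(\phi(-r)+1)+\omega_i(\phi(r)+1)\ge\tfrac12\|g_i-g_j\|^2+\frac{r^2}{6N}.$$

The left side of (2.2) differs from this inner product by $O(\eta^2/N)$. By (2.11), $|\rho_i-\rho_j|=O(r/N)$. We also have $\|\omega_iG_i-\omega_jG_j\|\le2\|g_i-g_j\|+O(r/N)$. The right side of (2.2) is therefore at most $24\kappa\|g_i-g_j\|^2+O(r^2/N^2)$, and (2.2) holds.

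*Case 3: $6\le i=j<m$.* Here $t_j^1-t_j^0=\eta_j$ and $G_j^1-G_j^0=-\eta_je/N$. The left side of (2.2) equals $\omega_j\eta_j^2/N$. By (2.11), the right side is $O(\eta_j^2/N^2)$, so (2.2) holds.

*Case 4: $5\le i<m\le j$.* By (2.7), (2.9), (2.10), and (2.15),

$$\ell_i(z_j)\ge-O(N^{-1/2}),\qquad\ell_i(z_j)\ge h_j-h_i-2.$$

Moreover, $\ell_j(z_i)=h_i-h_j-1+\tau_j(t_i-t_j)\ge h_i-h_j-2$, and $\rho_i\rho_j\ge1/5$. The left side of (2.3) is therefore

$$(\omega_i-\omega_j)\ell_i(z_j)+\omega_j\big(\ell_i(z_j)+\ell_j(z_i)\big)+\rho_i\rho_j\ge-O(N^{-1/2})-\tfrac4{25}+\tfrac15>0.$$

*Case 5: $m\le i\le j$.* The weights agree, and $\rho_i=\rho_j$. By (2.14),

$$(t_i-t_j)(\tau_j-\tau_i)\ge\eta|\tau_i-\tau_j|\ge(\tau_i-\tau_j)^2,$$

which gives (2.2).

*Step 6: conclusion.* Apply Lemma 2.2, with $\sigma=0$ as the unprimed run. We obtain

$$\|x_0-x_0'\|=\eta_6,\qquad\|x_{j+1}-x_{j+1}'\|\ge\eta_j\quad(6\le j\le m).$$

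The point $x_{m+k+1}=(p,0)$ is fixed, and it is the projection of $x_0$ onto a set containing $F$. Hence it equals $P_Fx_0$. By (2.4) for the last cut of sequence $0$, together with (2.10) and (2.13),

$$\operatorname{dist}(x'_{m+k+1},F)\ge\frac{\sqrt\kappa}5\,(h^0_{m+k}-h^1_{m+k})\ge\frac{\sqrt\kappa}{10}\,k\eta^2.$$

Replace $T$ by $x\mapsto T(2Qx)/(2Q)$ and divide all points by $2Q=O(m+k)$. Both starting points are then within distance $1$ of the rescaled point $(p,0)$.

For (i), let $\varepsilon\le\eta_*^{32}$. Take $k=1$ and the least admissible $m\ge n-1$, so that $m\le n+4$. Choose $\eta\le\eta_*$ with $\eta_{n-1}=\varepsilon$. Then $\eta_6=\varepsilon^{2^{n-7}}$.

For (ii), take $\eta=\eta_*$ and the largest admissible $m\le n-1-k$. Use $n-1-m\ge k$ cuts in Step 4. Since $m\ge n-k-6$, we have $\eta_6\le2^{-2^{n-k-12}}$.

Both assertions follow with a small absolute $c$. $\square$

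We turn to upper bounds. The square-root estimate for one step involves the multipliers, which may be large. The next two lemmas show that a large multiplier forces both orbits to remain almost stationary for many steps.

Put $\psi_i(z)=\langle z-y_i,w_i\rangle$, where $y_i=Tx_i$ in the case of (1.3). For either method and each $k$, there are $\mu_1,\dots,\mu_k\ge0$ such that

$$\sum_{i\le k}\mu_i\psi_i(z)=\langle z-x_{k+1},x_{k+1}-x_0\rangle,\qquad z\in H.\tag{2.16}$$

For (1.4), this is Lemma 1.3. For (1.3), that lemma expresses the right side as a nonnegative combination of $\psi_k(z)$ and $\langle z-x_k,x_k-x_0\rangle$, and induction applies. Fix such multipliers for each $k$, and from now on let $M_k$ denote their sum. The averaging argument below is in the spirit of the transportation formula of [13].

**Lemma 2.4.** *Let $T$ be firmly nonexpansive, with $F\neq\emptyset$ and $\operatorname{dist}(x_0,F)\le1$. The following hold for (1.3) and for (1.4).*

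*(i) If $M_k>0$, there is $z$ with $\|z-x_0\|\le r_k$ and $\|Wz\|\le2/M_k$.*

*(ii) For all $z\in H$ and $n\ge1$, we have $r_n\le\|z-x_0\|+\sqrt{8n\|Wz\|}$.*

**Proof.** Translate so that $x_0=0$. By (1.5), the sequence $r_k$ is nondecreasing, $r_k\le1$, and $\|w_k\|\le1$.

Suppose that $M_k>0$. Let $\bar x$ and $\bar w$ be the averages of the $x_i$ and the $w_i$ with weights $\mu_i/M_k$. Then $\|\bar x\|\le r_k$ and $\|\bar w\|\le1$, and (2.16) gives $\bar w=x_{k+1}/M_k$. By (1.2),

$$\psi_i(z)\ge\langle z-x_i,w_i\rangle-\|w_i\|^2\ge\langle z-x_i-2w_i,Wz\rangle+\|Wz\|^2.$$

Averaging, we get

$$\langle z-x_{k+1},\bar w\rangle\ge\langle z-\bar x-2\bar w,Wz\rangle+\|Wz\|^2.\tag{2.17}$$

For $z=\bar x$, this yields

$$\|W\bar x-\bar w\|^2\le\|\bar w\|\big(r_k-r_{k+1}+\|\bar w\|\big).$$

Hence $\|W\bar x\|\le2\|\bar w\|\le2/M_k$, which proves (i). It also follows that $r_{k+1}-r_k\le\|\bar w\|$; if $\bar w=0$, this holds because $r_{k+1}=0$.

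In (ii) we may assume $\|z\|\le1$. Then (2.17) gives $\|\bar w\|(r_{k+1}-\|z\|)\le4\|Wz\|$. With $b_+=\max\{b,0\}$, we obtain

$$(r_{k+1}-\|z\|)_+^2-(r_k-\|z\|)_+^2\le2(r_{k+1}-r_k)(r_{k+1}-\|z\|)_+\le8\|Wz\|.$$

This also holds when $M_k=0$, since then $r_{k+1}=0$. Summing over $k<n$ proves (ii). $\square$

For two runs, put $\delta_k=\max_{i\le k}\|x_i-x_i'\|$. Thus $\delta_1=\|x_0-x_0'\|$.

**Lemma 2.5.** *Let two runs satisfy the assumptions of Lemma 2.4, and let $k\le n$ and $\delta_k\le\gamma\le1$. Suppose that some $z$ has $\|Wz\|\le\gamma$ and satisfies $\|z-x_0\|\le r_k$ or $\|z-x_0'\|\le r_k'$. Then $\|x_n-x_n'\|\le8n\gamma^{1/4}$.*

**Proof.** In either case, $\|z-x_0\|\le r_k+3\gamma$ and $\|z-x_0'\|\le r_k'+3\gamma$. By Lemma 2.4(ii), both $r_n-r_k$ and $r_n'-r_k'$ are at most $6\sqrt{n\gamma}$. From (1.5) and the Cauchy–Schwarz inequality,

$$\|x_n-x_k\|^2\le n(r_n^2-r_k^2)\le12n\sqrt{n\gamma},$$

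and likewise for the second run. So $\|x_n-x_n'\|\le\gamma+2\sqrt{12}\,n^{3/4}\gamma^{1/4}\le8n\gamma^{1/4}$. $\square$

**Theorem 2.6.** *Let $T:H\to H$ be firmly nonexpansive with $F\ne\emptyset$. Let $x_0,x_0'$ be within distance $1$ of $F$ and of each other. For any parameters $\alpha_n\in[0,1)$, the iterates of (1.4) satisfy*

$$\|x_n-x_n'\|\le12n\,\|x_0-x_0'\|^{2^{-n-2}}.$$

**Proof.** Assume $\delta_1>0$, and put $\gamma=5\delta_1^{2^{-n}}$. It suffices to prove $\|x_n-x_n'\|\le8n\gamma^{1/4}$. Since $\|x_n-x_n'\|\le3$, we may assume $\gamma\le1$.

Let $k$ be the first index less than $n$ with $\max\{M_k,M_k'\}>2/\gamma$, and let $k=n$ if there is none. Consider $i\le j<k$. Both $x_{j+1}'$ and $y_i'$ are within distance $1$ of $P_Fx_0'$, so

$$\psi_i(x_{j+1}')=\psi_i'(x_{j+1}')+\langle x_{j+1}'-y_i',w_i-w_i'\rangle+\langle y_i'-y_i,w_i\rangle\ge-3\delta_j.$$

By (2.16), $\langle x_{j+1}'-x_{j+1},x_{j+1}-x_0\rangle\ge-6\delta_j/\gamma$. Adding the same inequality with the runs interchanged gives

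$$\|x_{j+1}-x_{j+1}'\|^2\le\frac{12\delta_j}\gamma+\delta_j\|x_{j+1}-x_{j+1}'\|.$$

Hence $\delta_{j+1}^2\le24\delta_j/\gamma+\delta_j^2\le25\delta_j/\gamma$ whenever $\delta_j\le1$. By induction,

$$\delta_j\le\frac{25}\gamma\,\delta_1^{2^{1-j}}\le\frac{25}\gamma\,\delta_1^{2^{1-n}}=\gamma,\qquad j\le k.$$

If $k=n$, this finishes the proof. Otherwise, Lemmas 2.4(i) and 2.5 apply. $\square$

**Theorem 2.7.** *Under the same assumptions on $T,x_0,x_0'$, the iterates of Haugazeau's method (1.3) satisfy*

$$\|x_n-x_n'\|\le12n\,\|x_0-x_0'\|^{1/(24n)}.$$

**Proof.** Put $\gamma=3\delta_1^{1/(6n)}$. As before, we may assume $0<\gamma\le1$, and it suffices to prove the bound $8n\gamma^{1/4}$. Let $k$ be the first index less than $n$ with $\min\{\|w_k\|,\|w_k'\|\}<\gamma$, and let $k=n$ if there is none. We claim that

$$\delta_{j+1}\le(3/\gamma)^6\delta_j,\qquad j<k.\tag{2.18}$$

For $j=1$ this follows from $x_2=Tx_0$. For $j\ge2$, put

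$$u=x_j-x_0,\quad w=w_j,\quad\pi=\langle u,w\rangle,\quad v=\frac{\pi w}{\|w\|^2},\quad q=u-v.$$

Both $\|u\|$ and $\|w\|$ lie in $[\gamma,1]$, since $r_j\ge r_2=\|w_1\|$.

The new cut is active at $x_{j+1}$, since otherwise $x_{j+1}=x_j$. Therefore $x_{j+1}=x_0+w+v+y$, where $y$ is the shortest vector orthogonal to $w$ with $\langle y,q\rangle\ge\|q\|^2-\pi$. In particular, $\|y\|\le r_{j+1}\le1$.

We have $\|q\|\ge\gamma/2$ or $|\pi|\ge\gamma^2/2$. If $\pi\le-\gamma^2/2$, then $\|q\|\ge\langle y,q\rangle\ge\gamma^2/2$. In every case,

$$D:=\max\{\|q\|^2,\pi\}\ge\gamma^4/4,\qquad Dy=(\|q\|^2-\pi)_+\,q.$$

Write $\Delta=\delta_j/\gamma^2$. From $\|u-u'\|\le2\delta_j$ and $\|w-w'\|\le\delta_j$, we obtain in turn

$$|\pi-\pi'|\le3\delta_j,\quad\|v-v'\|\le4\Delta,\quad\|q-q'\|\le6\Delta,\quad|D-D'|\le12\Delta,\quad\|Dy-D'y'\|\le27\Delta.$$

Thus $\|y-y'\|\le39\Delta/D\le156\delta_j/\gamma^6$, and (2.18) follows.

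By (2.18), $\delta_k\le\gamma$. This suffices if $k=n$. Otherwise, apply Lemma 2.5 with $z=x_k$ or $z=x_k'$. $\square$

## 3. Deduced Results

The results of this section for firmly nonexpansive $T$ apply, through Remark 1.1, to the algorithm for nonexpansive mappings in [3, Corollary 3.3]. The first one strengthens its conclusion and limits any further improvement.

**Corollary 3.1.** *Under the assumptions of Theorem 2.6, let $0<\varepsilon\le1$ and suppose that $\|x_n-P_Fx_0\|\le\varepsilon$. If*

$$\|x_0-x_0'\|\le\Big(\frac{\varepsilon}{12n}\Big)^{2^{n+2}},\tag{3.1}$$

*then $\|x_l'-P_Fx_0'\|\le\sqrt{6\varepsilon}$ for all $l\ge n$. In particular, (1.4) converges uniformly on compact sets of starting points.*

*If $\dim H\ge6$, $\alpha_n=0$, and $0<\vartheta<1$, then the radius in (3.1) cannot be replaced by $2^{-2^{\vartheta n}}$ when $\varepsilon$ is small and $n$ is large in terms of $\vartheta$.*

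**Proof.** Theorem 2.6 gives $\|x_n'-P_Fx_0'\|\le3\varepsilon$. With $d=\operatorname{dist}(x_0',F)$, we have $r_l'\ge r_n'\ge d-3\varepsilon$. By (1.5), $\|x_l'-P_Fx_0'\|^2\le d^2-(r_l')^2\le6\varepsilon$. Uniformity on a compact set follows by rescaling and taking a finite cover. For the last assertion, use Theorem 2.3(ii) with $k=\lceil(1-\vartheta)n/2\rceil$. $\square$

Next we count the binary digits of $x_0$ needed to determine $x_n$. Let $B(n,\varepsilon)$ be the infimum of all $B\ge0$ such that $\|x_0-x_0'\|\le2^{-B}$ implies $\|x_n-x_n'\|\le\varepsilon$, for every firmly nonexpansive $T:H\to H$ with $F\neq\emptyset$ and all $x_0,x_0'$ within distance $1$ of $F$.

**Corollary 3.2.** *Let $\dim H\ge6$ and $0<\varepsilon\le1$, and let $c$ be as in Theorem 2.3. For (1.4) with $\alpha_n=0$, the following hold.*

*(i) If $n\ge7$ and $\varepsilon\le(c/(2n))^2$, then*

$$2^{n-8}\log_2\frac1\varepsilon\le B(n,\varepsilon)\le2^{n+3}\log_2\frac1\varepsilon.$$

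*(ii) If $(1-\varepsilon/c)n\ge13$, then*

$$2^{(1-\varepsilon/c)n-13}\le B(n,\varepsilon)\le2^{n+2}\log_2\frac{12n}\varepsilon.$$

*For (1.3), we have $B(n,\varepsilon)\le24n\log_2(12n/\varepsilon)$ for every $n$.*

**Proof.** The upper bounds follow from Theorems 2.6 and 2.7; in (i) we use $12n\le1/\varepsilon$. For the lower bound in (i), apply Theorem 2.3(i) with $2n\varepsilon/c\le\sqrt\varepsilon$ in place of $\varepsilon$. For (ii), apply Theorem 2.3(ii) with $k=\lfloor\varepsilon n/c\rfloor+1$. $\square$

The mapping in Theorem 2.3 depends on the parameters. In infinite dimensions, one mapping serves for all of them.

**Corollary 3.3.** *There is a firmly nonexpansive $T:\ell^2\to\ell^2$ with $T0=0$ that has the following property. For every $n\ge7$, the map $x_0\mapsto x_n$ defined by (1.4) with $\alpha_n=0$ is Hölder continuous on the closed unit ball with exponent $2^{-n-2}$, but with no exponent larger than $2^{7-n}$.*

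**Proof.** Take the examples of Theorem 2.3(i) in $\mathbb R^6$ for all $n\ge7$ and $\varepsilon=c/l$, $l\ge1$. Translate each so that its distinguished fixed point is $0$. Their orthogonal direct sum is a firmly nonexpansive mapping of $\ell^2$.

An orbit starting in one summand stays there and coincides with the orbit of that example. For a fixed $n$ and an exponent $b>2^{7-n}$, the Hölder quotients are at least $(c/n)\varepsilon^{1-b2^{n-7}}$, which is unbounded as $\varepsilon\to0$. The positive assertion follows from Theorem 2.6. $\square$

Finally, Theorem 2.6 does not extend to the class $\mathcal T$ mappings covered by [3, Theorem 3.1].

**Theorem 3.4.** *There is a Lipschitz $C^\infty$ mapping $T\in\mathcal T$ on $\mathbb R^2$, with $F=\{0\}$, for which the map $x_0\mapsto x_4$ defined by (1.4) with $\alpha_n=0$ is discontinuous.*

**Proof.** For $x\ne0$, let $A(x)=\{w\ne0:-\langle x,w\rangle\ge\|w\|^2\}$. This set is convex and contains $-x$. Write $x=(s,h)$ and $\nu=(1,2s-1)$. On small disjoint neighborhoods of $(-1,-3)$, $(0,-3)$, and $(1/2,-3/2)$, respectively, consider the vector fields

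$$(-s,0),\qquad(1,1),\qquad-\frac{\langle x,\nu\rangle}{\|\nu\|^2}\,\nu.$$

Each takes its value at $x$ in $A(x)$. Join them to the field $-x$ by a smooth partition of unity, leaving them unchanged near the three points, and call the result $W$. Then $T=I+W$ is smooth with compact support, $F=\{0\}$, and $T\in\mathcal T$. Since $T$ is continuous and the dimension is finite, $I-T$ is demiclosed at $0$.

Start at $x_0=(-1-\eta,-3)$ with $\eta\ge0$ small. Then $x_2=(0,-3)$, $x_3=\frac12(1-\eta,-3+\eta)$, and

$$C_4=\{(s,h):s\ge0,\ s+h\ge-1,\ s\le\eta h\}.$$

Hence $x_4=(0,-1)$ for $\eta=0$, while $x_4=(0,0)$ for $\eta>0$. $\square$

**Remark 3.5.** The lower bounds of Theorem 2.3 are proved only for $\alpha_n=0$ and $\dim H\ge6$. We do not determine the least dimension in which they hold, the constant factor in the optimal exponent for (1.4), or whether the order $1/n$ in Theorem 2.7 is optimal.

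## References

[1] H. H. Bauschke and P. L. Combettes, "A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces," *Mathematics of Operations Research*, vol. 26, pp. 248–264, 2001.

[2] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, pp. 276–286, 2008.

[3] Q.-L. Dong, S. He, and F. Su, "Strong convergence theorems by shrinking projection methods for class $\mathcal T$ mappings," *Fixed Point Theory and Applications*, 2011.

[4] J.-P. Chancelier, "A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces," arXiv:0909.3393, 2009.

[5] H. H. Bauschke, J. Chen, and X. Wang, "A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition," arXiv:1211.1639, 2012.

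[6] A. Attia and T. Koren, "Algorithmic instabilities of accelerated gradient descent," arXiv:2102.02167, 2021.

[7] S. Vansover-Hager, M. Schliserman, O. Schlisselberg, and T. Koren, "Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity," arXiv:2606.11431, 2026.

[8] J. W. Daniel, "The continuity of metric projections as functions of the data," *Journal of Approximation Theory*, vol. 12, pp. 234–239, 1974.

[9] S. M. Robinson, "Generalized equations and their solutions, Part II: applications to nonlinear programming," *Mathematical Programming Study*, vol. 19, pp. 200–221, 1982.

[10] N. D. Yen, "Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint," *Mathematics of Operations Research*, vol. 20, pp. 695–708, 1995.

[11] E. M. Bednarczuk and K. E. Rutkowski, "On Lipschitz continuity of projections onto polyhedral moving sets," *Applied Mathematics and Optimization*, vol. 84, 2021.

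[12] F. A. Valentine, "A Lipschitz condition preserving extension for a vector function," *American Journal of Mathematics*, vol. 67, pp. 83–93, 1945.

[13] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter, "$\varepsilon$-enlargements of maximal monotone operators: theory and applications," in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp. 25–43, Kluwer, 1999.
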